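# Sharp Penalty Thresholds for Distributed Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sparse linear regression in dimension $d$ over a network of $m$ agents, each holding $n$ of the $N=mn\le d$ samples. The estimator minimizes the local LASSO objectives plus a quadratic consensus penalty of weight $1/\gamma$. Ji, Scutari, Sun and Honnappa proved that it attains the centralized rate $s\log d/N$ when $1/\gamma$ is of order $dm\log m$ times the inverse spectral gap. The same factor governs the running time of distributed gradient descent. We show that on well-connected networks the correct order is
$$\frac dn+\sqrt{\frac{md}{s\log d}} .$$
This weight suffices for every local sample size. On general networks our bound involves an effective resistance, which saves a further factor of up to $m$. The number of communications decreases accordingly, and it is dimension-free when $d/N$ and $s\log d/N$ are fixed. On well-connected networks with $m\gtrsim\log d$ we prove matching lower bounds, both for the weight and for the number of iterations.

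## 1. Introduction

We consider $m\ge2$ agents linked by an undirected graph, with no server. Agent $i$ observes
$$y_i=X_i\theta^*+w_i,\qquad X_i\in\mathbb R^{n\times d},\tag{1}$$
where $\theta^*$ has at most $s\ge1$ nonzero entries and $d\ge N=mn$. Each agent keeps its own estimate $\theta_i$, and disagreement is penalized:
$$\hat{\boldsymbol\theta}\in\arg\min_{\boldsymbol\theta\in\mathbb R^{md}}G_\lambda(\boldsymbol\theta),\qquad G_\lambda(\boldsymbol\theta)\triangleq\frac1{2N}\sum_{i=1}^m\|y_i-X_i\theta_i\|^2+\frac{\|\boldsymbol\theta\|_V^2}{2m\gamma}+\frac\lambda m\|\boldsymbol\theta\|_1 .\tag{2}$$
Here $V=(I-W)\otimes I_d$, and $W$ is a gossip matrix with spectral gap $1-\rho$. The proximal gradient method for (2) is a form of Distributed Gradient Descent (DGD). Its running time grows like $1/\gamma$, so one wants the largest $\gamma$ that preserves statistical accuracy.

### 1.1 Challenges and open problems

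Ji et al. (2023a, Theorem 7 and Sec. 4.1) proved that (2) has squared error $\mathcal O(s\log d/N)$ for Gaussian designs with covariance $\Sigma$, provided that
$$\frac1\gamma\gtrsim\frac{\lambda_{\max}(\Sigma)(d+\log m)+\lambda_{\min}(\Sigma)\,dm\log m}{1-\rho}.\tag{3}$$
They deduced a communication complexity of $\mathcal O\big(\kappa\,\frac{dm\log m}{1-\rho}\log\frac1\varepsilon\big)$, where $\kappa$ is the condition number of $\Sigma$. (Before simplification, their proof allows $dm/s$ in place of $dm\log m$.) On the basis of experiments, they argued that the factor $d$ cannot be avoided.

Two obstacles stand in the way of a sharper result. First, comparing $\hat{\boldsymbol\theta}$ with the consensual point $1\otimes\theta^*$ gives an error term linear in $\gamma$, whereas the true term turns out to be quadratic. Second, for larger $\gamma$ the agents fit a constant fraction of their own noise with dense vectors. The average error need not be approximately sparse, so restricted eigenvalue conditions do not apply to it directly.

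### 1.2 Major contributions

Let $q\ge1-\rho$ be the smallest positive eigenvalue of $I-W$, and let $\ell\le1/q$ be the resistance parameter defined in Sec. 2.2. Set
$$d_{\rm eff}\triangleq\frac{d\ell}{n}+\sqrt{\frac{md\,\ell}{q\,s\log d}}\ \le\ \frac1{1-\rho}\Big(\frac dn+\sqrt{\frac{md}{s\log d}}\Big).\tag{4}$$

**1) Statistical analysis.** The centralized rate holds as soon as $1/\gamma\gtrsim\lambda_{\max}(\Sigma)\,d_{\rm eff}$ (Theorem 3). Up to a universal constant, this condition is never stronger than (3). For bounded $\kappa$, it is weaker by a factor of order at least $\min\{N,\sqrt{mds\log d}\}\log m$.

**2) Algorithmic guarantees.** DGD reaches this accuracy in $\mathcal O(\kappa d_{\rm eff}\log\frac1\varepsilon)$ rounds, and in $\mathcal O(\sqrt{\kappa d_{\rm eff}}\log\frac1\varepsilon)$ rounds with momentum (Theorem 4). No bound on $\|\theta^*\|_1$ is required.

**3) Lower bounds.** On well-connected networks, both terms of (4) are necessary when $\lambda$ has its usual size or larger. Moreover, no statistically optimal choice of $(\lambda,\gamma)$ lets DGD halve its error in fewer than order $d_{\rm eff}$ rounds (Theorem 5 and Corollary 6).

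| network | $1/q$ | $\ell$ | Ji et al. (2023a) | this paper |
|---|---|---|---|---|
| complete, expander | $1$ | $1$ | $dm\log m$ | $\frac{md}N+\sqrt{\frac{md}{s\log d}}$ (sharp) |
| 2-d torus | $m$ | $\log m$ | $dm^2\log m$ | $\frac{md\log m}N+m\sqrt{\frac{d\log m}{s\log d}}$ |
| cycle | $m^2$ | $m$ | $dm^3\log m$ | $m^2\big(\frac dN+\sqrt{\frac d{s\log d}}\big)$ |

*Table 1: Order of $1/\gamma$, and of the DGD rounds needed to halve the error, for $\Sigma=I$ and lazy uniform weights.*

### 1.3 Related works

**Statistical analysis:** The centralized LASSO rate and its near optimality are classical (Bickel et al., 2009; Raskutti et al., 2011). For (2), condition (3) is the best guarantee we know of, and the resulting complexity is the one quoted by Maros et al. (2025). Our proof shrinks the noise through a fixed-point equation. This is inspired by the exact asymptotics of the LASSO (Bayati and Montanari, 2012) and by the observation that many weak features act as a ridge penalty (Bartlett et al., 2021).

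**Centralized optimization algorithms:** Linear convergence up to statistical precision is due to Agarwal et al. (2012). We use the rates of Beck and Teboulle (2009), with continuation in $\lambda$ as in Xiao and Zhang (2013).

**Distributed optimization algorithms:** A squared bias of order $\gamma^2$ is known for DGD on smooth, strongly convex losses (Yuan et al., 2016). Accelerated penalty methods appear in Li et al. (2020). In high dimension, later work turned to methods that also mix gradients:

- adapt-then-combine DGD needs $\widetilde{\mathcal O}(\frac{\kappa\log(dm)}{1-\rho}\log\frac1\varepsilon)$ rounds (Ji et al., 2023b);
- gradient tracking needs $\mathcal O(\frac{\kappa\log(m\kappa)}{1-\rho}\log\frac1\varepsilon)$ rounds (Maros et al., 2025);
- acceleration replaces the leading $\kappa$ by $\sqrt\kappa$ (Maros and Scutari, 2022).

These methods do not solve (2), and they remain faster when $d\gg N$. That advantage was previously inferred from upper bounds and experiments. Corollary 6 proves it for DGD on (2).

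### 1.4 Notation and paper organization

Sec. 2 states the assumptions. Secs. 3 and 4 treat the estimator and the algorithm, and Sec. 5 gives the lower bounds. All proofs are in the appendix.

**Notation:** Bold symbols are stacked over agents, and $\mathcal X\triangleq\operatorname{diag}(X_1,\dots,X_m)$. For $\boldsymbol\theta\in\mathbb R^{md}$, the vector $\theta^{(j)}\in\mathbb R^m$ collects coordinate $j$ of all agents, and $\theta_{\rm av}\triangleq\frac1m\sum_i\theta_i$. We write
$$\operatorname{err}(\boldsymbol\theta)^2\triangleq\frac1m\sum_{i=1}^m\|\theta_i-\theta^*\|^2 .$$
For $x\in\mathbb R^m$, $\bar x$ is its mean, $x_\perp\triangleq x-\bar x1$, and $\|x\|_M^2\triangleq x^\top Mx$. The moment and Orlicz norms of random variables are $\|\cdot\|_{L_p}$, $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,C$ denote such constants.

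## 2. Setup and Background

### 2.1 Problem setting

**Assumption 1.** The rows of $\mathbf X$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The noise $\mathbf w\sim\mathcal N(0,\sigma^2I_N)$, with $\sigma>0$, is independent of $\mathbf X$.

Write $\mu\triangleq\lambda_{\min}(\Sigma)$, $\Lambda\triangleq\lambda_{\max}(\Sigma)$, $\kappa\triangleq\Lambda/\mu$ and $\zeta\triangleq\max_j\Sigma_{jj}$. Let $\mathcal S$ be the support of $\theta^*$, and let $L_{\max}\triangleq\max_i\|X_i\|^2/n$.

### 2.2 Network setting

**Assumption 2.** The graph is connected. The matrix $W$ is symmetric and stochastic, and it is positive exactly on the diagonal and on the edges.

Let $Q\triangleq I-W$, with pseudoinverse $Q^+$. Set $q\triangleq1-\lambda_2(W)$ and $\rho\triangleq\max\{|\lambda_2(W)|,|\lambda_{\min}(W)|\}$. Define
$$\ell\triangleq\max_iQ^+_{ii}\ \text{ if }n\ge2,\qquad\ell\triangleq1/q\ \text{ if }n=1 .$$
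Up to a constant factor, $\max_iQ^+_{ii}$ is the largest effective resistance between two agents. Since $\|Q^+\|=1/q$ and $\operatorname{tr}Q^+\ge\max\{1/q,(m-1)/\|Q\|\}$, we have
$$\|Q\|\le2,\qquad\frac1{2\|Q\|}\le\ell\le\frac1q\le m\ell .\tag{5}$$

## 3. Solution Analysis and Statistical Guarantees

The analysis has three steps.

1. We split each coordinate into a consensual part, which pays an $\ell_1$ cost, and a dispersed part (Lemma 1).
2. We use this split to prove a growth condition for $G_\lambda$ (Proposition 2).
3. We deduce the error bound (Theorem 3).

Define
$$\chi\triangleq\frac{\gamma\Lambda d\ell}{n},\qquad\varepsilon_{\rm net}^2\triangleq\frac{\gamma^2\sigma^2\Lambda d\ell}{nq}=\frac{\gamma\chi\sigma^2}{q},\qquad\xi\triangleq\Lambda\varepsilon_{\rm net}^2+\frac{\sigma^2\log d}N .$$

**Assumption 3.** For a sufficiently large universal constant $c_1$,
$$d\ge N\ge c_1\frac{\zeta s\log d}\mu,\qquad\lambda^2\ge c_1\frac{\sigma^2\zeta\log d}N,\qquad\chi\le\frac1{c_1}.$$

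Together with (5), this gives
$$\Lambda\varepsilon_{\rm net}^2=\frac{\sigma^2\chi^2n}{d\ell q}\le\sigma^2\chi^2,\qquad\frac{\Lambda\gamma}q\le\frac{\chi N}d .\tag{6}$$

### 3.1 Consensual and dispersed directions

For $x,g\in\mathbb R^m$, let
$$\psi(x)\triangleq\lambda\|x\|_1+\frac{\|x\|_Q^2}{2\gamma},\qquad K\triangleq\{x:\sqrt m\,|\bar x|\le2\|x_\perp\|\},\qquad h(g)\triangleq\sup_{x\in K}\{\langle g,x\rangle-\psi(x)\}.$$
The two penalties in (2) add up to $\frac1m\sum_j\psi(\theta^{(j)})$. The nonconvex cone $K$ consists of the vectors whose mean is dominated by their disagreement. Set $B\triangleq Q^++11^\top/(qm)$, so that $\|B\|=1/q$ and $B_{ii}\le2\ell$.

**Lemma 1.**

(a) *Every $x\in\mathbb R^m$ can be written as $x=\Delta1+u$, with $u\in K$, $|\Delta|\le\|x\|_1/m$ and $\psi(x)\ge\psi(u)+\lambda m|\Delta|/2$.*

(b) *The function $h$ is convex, and $0\le h(g)\le\frac52\gamma\|g\|_B^2$. Every $\phi\in\partial h(g)$ satisfies $\sqrt q\|\phi\|\le\|\phi\|_{B^{-1}}\le10\gamma\|g\|_B$.*

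(c) *Let $|\bar g|\le\lambda/4$, $\phi\in\partial h(g)$ and $D_g(x)\triangleq\psi(x)-\langle g,x\rangle+h(g)$. Then $D_g(\phi)=0$. For every $x$, decomposed as in (a),*
$$D_g(x)\ge\frac{\|x-\phi\|_Q^2}{2\gamma},\qquad D_g(x)\ge D_g(u)+\frac{\lambda m|\Delta|}4 .$$

*Proof.* See Appendix A.

### 3.2 In-network growth condition

The next result bounds the estimation error of any point by its optimality gap. It also covers levels $\lambda'>\lambda$, which the algorithm will use.

**Proposition 2.** *Under Assumptions 1–3, the following holds with probability at least $1-2/d$. For all $s$-sparse $\theta^*$, all $\lambda'\ge\lambda$ and all $\boldsymbol\theta\in\mathbb R^{md}$,*
$$\mu\operatorname{err}(\boldsymbol\theta)^2\le C_0\Big(\frac{\lambda'^2s}\mu+\eta+\frac{\zeta\log d}{N\lambda'^2}\,\eta^2\Big),\tag{7}$$
*where $\eta\triangleq G_{\lambda'}(\boldsymbol\theta)-\min G_{\lambda'}+\xi+\sigma^2\mathbb 1\{\lambda'>\lambda\}$. The universal constant $C_0\ge1$ does not depend on $c_1$.*

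*Proof.* See Appendix C.

### 3.3 Error bounds and statistical consistency

**Theorem 3.** *Under Assumptions 1–3, with probability at least $1-2/d$, every solution of (2) satisfies*
$$\operatorname{err}(\hat{\boldsymbol\theta})^2\lesssim\varepsilon_{\rm stat}^2\triangleq\underbrace{\frac{\lambda^2s}{\mu^2}}_{\text{centralized error}}+\underbrace{\kappa\,\frac{\gamma^2\sigma^2\Lambda d\ell}{nq}}_{\text{cost of decentralization}}.\tag{8}$$
*In particular, if*
$$\lambda^2=c_1\frac{\sigma^2\zeta\log d}N\qquad\text{and}\qquad\gamma\le\frac1{c_1\Lambda\,d_{\rm eff}},\tag{9}$$
*then $\varepsilon_{\rm stat}^2\asymp\dfrac{\sigma^2\zeta}{\mu^2}\dfrac{s\log d}N$.*

*Proof.* See Appendix D.

The two terms of $d_{\rm eff}$ play different roles. The first keeps $\chi$ small, which stops the agents from interpolating their local data. The second brings their disagreement below the centralized error. Since $m\le d$, we have $d_{\rm eff}\le2d/(1-\rho)$, so (3) implies the condition on $\gamma$ in (9) up to a constant.

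## 4. Distributed Gradient Descent Algorithm

With $\beta\triangleq(L_{\max}+\|Q\|/\gamma)^{-1}$, the proximal gradient step for (2) is
$$\theta_i^{t+1}=\operatorname{prox}_{\beta\lambda\|\cdot\|_1}\Big(\theta_i^t-\frac\beta\gamma\Big(\theta_i^t-\sum_kW_{ik}\theta_k^t\Big)-\frac\beta nX_i^\top(X_i\theta_i^t-y_i)\Big).\tag{10}$$
This is the update of Ji et al. (2023a) without their projection onto an $\ell_1$-ball. We use continuation in $\lambda$ instead.

Given a starting point with error at most $R_0$, set
$$R_k\triangleq2^{-k}R_0,\qquad\lambda_k\triangleq\max\Big\{\lambda,\ R_k\sqrt{\mu\zeta\log d/N}\Big\}.$$
Stage $k=0,1,\dots$ starts from the current point and works on $G_{\lambda_k}$. It runs one of the following:

- **(DGD)** $T=\lceil c_2/(\mu\beta)\rceil$ steps of (10);
- **(accelerated DGD)** $T=\lceil2\sqrt{c_2/(\mu\beta)}\rceil$ steps of FISTA (Beck and Teboulle, 2009), with stepsize $\beta$.

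Each step takes one exchange between neighbors. If $\mu R_0^2\le c_1\sigma^2$, then $\lambda_k=\lambda$ for all $k$, and the first option is simply (10).

### 4.1 Linear convergence to statistical precision

**Theorem 4.** *Let Assumptions 1–3 hold, and let $c_2$ be a sufficiently large universal constant. With probability at least $1-3/d$, for both options and all $k$, the point $\boldsymbol\theta^{[k]}$ obtained after $k$ stages satisfies*
$$\operatorname{err}(\boldsymbol\theta^{[k]})\le\max\{2^{-k}R_0,\ C\varepsilon_{\rm stat}\},$$
*and $1/\beta\lesssim\|Q\|/\gamma$. Hence, if (9) holds with equality and $R_0\ge2\varepsilon_{\rm stat}$, the centralized rate is reached after*
$$\mathcal O\Big(\kappa\|Q\|d_{\rm eff}\log\frac{R_0}{\varepsilon_{\rm stat}}\Big)\qquad\text{and}\qquad\mathcal O\Big(\sqrt{\kappa\|Q\|d_{\rm eff}}\,\log\frac{R_0}{\varepsilon_{\rm stat}}\Big)$$
*communication rounds, respectively.*

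*Proof.* See Appendix E.

**(i) Speed-accuracy dilemma.** Fix the network, $\kappa$ and $s\log d/N$. Then $d_{\rm eff}$ is of order $d/N$, so the slowdown is governed by the aspect ratio. It equals $d^{1-a}$ when $N\asymp d^a$, and it disappears when $N\asymp d$.

**(ii) Network dependence.** On a cycle, $m\ell\asymp1/q$. The network then enters only through the factor $1/q$, with no additional $m\log m$.

**(iii) Type of guarantee.** Theorem 4 bounds the distance to $\theta^*$. Under (3), Ji et al. (2023a) also show that the distance to $\hat{\boldsymbol\theta}$ becomes of smaller order than the statistical error. We do not claim this under (9).

## 5. Lower Bounds

In this section $\lambda,\gamma>0$ are arbitrary, and $\chi_0\triangleq\gamma d/(n\|Q\|)$.

**Theorem 5.** *Let Assumptions 1 and 2 hold with $\Sigma=I$. Suppose that $N\ge c_3s\log d$ and $d\ge c_3N\|Q\|/q$, for a sufficiently large universal constant $c_3$. Each of the following holds with probability at least $3/4$.*

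(a) *If $\lambda\le\sigma/(8\sqrt n)$, every solution of (2) satisfies*
$$\operatorname{err}(\hat{\boldsymbol\theta})^2\gtrsim\sigma^2\frac nd\min\{\chi_0^2,1\}.$$

(b) *If $\lambda^2\ge c_1\sigma^2\log d/N$, then for a suitable deterministic $s$-sparse $\theta^*$, every solution satisfies*
$$\operatorname{err}(\hat{\boldsymbol\theta})^2\gtrsim s\min\Big\{\lambda^2(1+\chi_0),\ \frac{\sigma^2}{n+s+\log m}\Big\}.$$

(c) *Let $\|\theta^*\|=\sigma$, and run (10) from $\mathbf 0$ with any stepsize up to $(L_{\max}+\|Q\|/\gamma)^{-1}$. Then $\operatorname{err}(\boldsymbol\theta^t)\ge\sigma/2$ for all $t\le\frac1{64}\big(\frac dn+\frac{\|Q\|}\gamma\big)$.*

*Proof.* See Appendix F.

For $A\ge1$, call $(\lambda,\gamma)$ *$A$-optimal* if, for every $s$-sparse $\theta^*$, with probability at least $1/2$ some solution of (2) has squared error at most $A\sigma^2s\log d/N$.

**Corollary 6.** *In the setting of Theorem 5, suppose that $N\ge c_4A(n+s+\log m)\log d$, for a sufficiently large universal constant $c_4$. Put $d_0\triangleq d/n+\sqrt{md/(s\log d)}$. Every $A$-optimal pair has the following properties.*

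(i) *The iteration in Theorem 5(c) needs $\Omega(A^{-1/2}d_0)$ rounds to halve its error.*

(ii) *If $\lambda^2\ge c_1\sigma^2\log d/N$, then $\|Q\|/\gamma\gtrsim A^{-3/2}d_0$.*

*Proof.* See Appendix G.

Suppose that $\|Q\|\lesssim q$. This covers complete graphs, expanders, and $W=\rho I+(1-\rho)11^\top/m$ for every $\rho\in[0,1)$. Then $\|Q\|d_{\rm eff}\asymp d_0$ by (5). Corollary 6 therefore matches the threshold (9), and it matches the DGD complexity in Theorem 4 up to the factor $\log(R_0/\varepsilon_{\rm stat})$. Theorem 5(a) matches the cost of decentralization in (8).

## 6. Concluding Remarks

We determined the consensus weight that the penalized LASSO needs on well-connected networks, and the resulting cost of DGD. Two questions remain open. On poorly connected graphs our upper bounds improve on earlier ones, but we do not prove them sharp. Also, Corollary 6(ii) does not exclude that a larger $\gamma$ is accurate when $\lambda$ is below its usual level. By Corollary 6(i), such a tuning cannot make (10) faster.

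# Appendix

For $v=(v_1,\dots,v_m)\in\mathbb R^N$, define $g_j(v)\triangleq(v_i^\top X_ie_j/n)_{i\in[m]}\in\mathbb R^m$. Then
$$\frac1N\langle v,\mathcal X\boldsymbol\nu\rangle=\frac1m\sum_{j=1}^d\langle g_j(v),\nu^{(j)}\rangle .\tag{11}$$
For fixed $v$, the vector $g_j(v)$ depends only on column $j$ of $\mathbf X$. Its entries are independent $\mathcal N(0,\Sigma_{jj}\|v_i\|^2/n^2)$.

We freely use Gaussian concentration, nets and basic Orlicz norm inequalities (Vershynin, 2018). In particular, the $\psi_2$ norm of the length of a centered Gaussian vector is at most a constant times its $L_2$ norm. Thus
$$\big\|\,\|g_j(v)\|_B\big\|_{\psi_2}\lesssim\sqrt{\ell\,\Sigma_{jj}}\,\|v\|/n .\tag{12}$$

## A. Proof of Lemma 1

(a) If $x\in K$, take $\Delta=0$. Otherwise, by symmetry, assume that $\bar x>b\triangleq2\|x_\perp\|/\sqrt m$. Take $u=x_\perp+b1\in K$ and $\Delta=\bar x-b$. By Chebyshev's inequality, at most $m/4$ entries of $u$ are negative. Hence $\|x\|_1\ge\|u\|_1+m\Delta/2$, while $\|x\|_Q=\|u\|_Q$.

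(b) The function $h$ is a supremum of affine functions, and $0\in K$, so $h$ is convex and nonnegative. For $x\in K$,
$$\|x\|_{B^{-1}}^2=\|x\|_Q^2+qm\bar x^2\le5\|x\|_Q^2 .\tag{13}$$
Therefore $h(g)\le\sup_{t\ge0}\{t\|g\|_B-t^2/(10\gamma)\}=\frac52\gamma\|g\|_B^2$. If $\phi\in\partial h(g)$, then $\langle\phi,g'\rangle\le h(g+g')$ for all $g'$. It follows that
$$\|\phi\|_{B^{-1}}\le\inf_{t>0}\tfrac52\gamma(\|g\|_B+t)^2/t=10\gamma\|g\|_B .$$
Finally, $B^{-1}\succeq qI$.

(c) By (a),
$$\psi(x)-\langle g,x\rangle\ge\psi(u)-\langle g,u\rangle+m|\Delta|(\lambda/2-|\bar g|).$$
This gives the second inequality. It also shows that $h$ equals the convex conjugate of $\psi$ on the slab $|\bar g|\le\lambda/2$. Our $g$ is interior to this slab, so $\phi$ minimizes $\psi-\langle g,\cdot\rangle$ over $\mathbb R^m$, with value $-h(g)$. The first inequality follows because $\psi-\|\cdot\|_Q^2/(2\gamma)$ is convex. $\square$

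## B. Auxiliary Lemmata

**Lemma 7.** *Let $Y_j$ be a function of column $j$ of $\mathbf X$, with $\|Y_j\|_{\psi_1}\le b\,\Sigma_{jj}$. For $p\ge2$,*
$$\Big\|\sum_j(Y_j-\mathbb EY_j)\Big\|_{L_p}\lesssim\Big(p\Lambda\sum_j\frac{\|Y_j\|_{L_4}^2}{\Sigma_{jj}}\Big)^{1/2}+p\Lambda b\ \lesssim\ \Lambda b\,(\sqrt{pd}+p).$$
*In particular, the centered sum is $\mathcal O(\Lambda b(\sqrt{pd}+p))$ in absolute value with probability at least $1-e^{-p}$.*

*Proof.* We use Theorem 1(i) of Chen et al. (2015). It states that if centered jointly Gaussian vectors $z_j$ have joint covariance $T\preceq\operatorname{diag}(p_jT_{jj})$, then
$$\mathbb E\prod_jf_j(z_j)\le\prod_j\big(\mathbb Ef_j(z_j)^{p_j}\big)^{1/p_j}$$
for all measurable $f_j\ge0$. The columns of $\mathbf X$ satisfy the hypothesis with $p_j=\Lambda/\Sigma_{jj}$.

For centered $Y$ and $|t|\le c/\|Y\|_{\psi_1}$, Cauchy–Schwarz gives
$$\mathbb Ee^{tY}\le1+t^2\,\mathbb E[Y^2e^{|tY|}]\le\exp(Ct^2\|Y\|_{L_4}^2).$$
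Hence the log-moment generating function of the centered sum is at most $Ct^2\sum_jp_j\|Y_j\|_{L_4}^2$ for $|t|\le c/(\Lambda b)$. Integrating the Chernoff bound gives the moments, and Markov's inequality gives the last claim. $\square$

**Lemma 8.** *Let $d\ge N$, let $M\succeq0$ be a fixed $m\times m$ matrix with positive diagonal, and put $|v|^2\triangleq\sum_iM_{ii}\|v_i\|^2$. With probability at least $1-e^{-N}$,*
$$\Big|n^2\sum_j\|g_j(v)\|_M^2-\operatorname{tr}(\Sigma)|v|^2\Big|\lesssim\Lambda\sqrt{dN}\,|v|^2\qquad\text{for all }v\in\mathbb R^N .$$

*Proof.* For fixed $v$ with $|v|=1$, apply Lemma 7 to $Y_j=n^2\|g_j(v)\|_M^2$, with $b\asymp1$ and $p=4N$. Take a union bound over a $1/4$-net of $\{|v|=1\}$ of size at most $9^N$. The supremum of the absolute value of a quadratic form on the sphere is at most twice its maximum on this net. $\square$

The last lemma is an $\ell_1$ version of the restricted eigenvalue bound of Raskutti et al. (2010).

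**Lemma 9.** *Let $\tilde X$ have $k$ i.i.d. $\mathcal N(0,\Sigma)$ rows, and put $a\triangleq8\sqrt{2\zeta\log(2d)/k}$. With probability at least $1-e^{-k/32}$,*
$$\|\Delta\|_\Sigma\le\frac4k\|\tilde X\Delta\|_1+a\|\Delta\|_1\qquad\text{for all }\Delta\in\mathbb R^d .$$

*Proof.* It suffices to consider $\|\Delta\|_\Sigma=1$ and $\|\Delta\|_1\le1/a$. Let $Z$ be the supremum of $\sqrt{2/\pi}-\|\tilde X\Delta\|_1/k$ over this set. Symmetrization and contraction give $\mathbb EZ\le\frac2a\sqrt{2\zeta\log(2d)/k}=\frac14$. Moreover, $Z$ is a $k^{-1/2}$-Lipschitz function of the standard Gaussian matrix $\tilde X\Sigma^{-1/2}$. Thus $Z\le\frac12$ with the stated probability, and $\sqrt{2/\pi}-\frac12>\frac14$. $\square$

## C. Proof of Proposition 2

We first study the pure-noise objective
$$F(\boldsymbol\nu)\triangleq\frac1{2N}\|\mathbf w-\mathcal X\boldsymbol\nu\|^2+\frac1m\sum_j\psi(\nu^{(j)}).$$
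Steps 1–3 construct a nonconsensual near-minimizer $\mathbf u^\circ$ of $F$. Step 4 controls the design along dispersed directions. Step 5 returns to $G_{\lambda'}$.

**• Step 1: Randomness from $\mathbf w$, and the shrunken residual.**

With probability at least $1-2e^{-cN}$, we have $\|\mathbf w\|^2\le2N\sigma^2$, and at least $m/2$ agents satisfy $\|w_i\|\ge\sigma\sqrt n/11$. For the second claim, each agent fails with probability at most $(e/121)^{n/2}$, and $2^m(e/121)^{N/4}\le e^{-N/4}$. Fix such a $\mathbf w$. From now on, probabilities and expectations refer to $\mathbf X$.

Let $H(v)\triangleq\frac1m\sum_j\mathbb Eh(g_j(v))$. This function is convex and depends only on the norms $\|v_i\|$. By Lemma 1(b), $0\le H(v)\le5\chi\|v\|^2/N$. Define the deterministic vector
$$r\triangleq\arg\min_v\Big\{\frac1{2N}\|\mathbf w-v\|^2+H(v)\Big\}.$$
The objective is strictly convex, and it is unchanged when $v_i$ is reflected across the line spanned by $w_i$. So each $r_i$ is a multiple of $w_i$. Comparison with $v=\mathbf w$ gives $\|\mathbf w-r\|^2\le20\chi N\sigma^2$. For large $c_1$, it follows that $\|r\|\le2\sigma\sqrt N$ and that
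$$\mathcal I\triangleq\{i:\|r_i\|\ge\sigma\sqrt n/22\}\quad\text{satisfies}\quad|\mathcal I|\ge m/4 .$$

Optimality means $(\mathbf w-r)/N\in\partial H(r)$. Every subgradient of the mean of a finite, integrable random convex function is the mean of a measurable selection of its subgradients (Rockafellar and Wets, 1982). Apply this to each summand of $H$, with the sum and chain rules. We obtain $\phi_j\in\partial h(g_j(r))$, depending only on column $j$, such that
$$\mathbf w-r=\sum_j\mathbb EZ_j,\qquad Z_j\triangleq(\phi_{j,i}X_ie_j)_{i\in[m]}\in\mathbb R^N .$$
Define $\mathbf u^\circ$ by $u^{\circ(j)}=\phi_j$. Then $\mathcal X\mathbf u^\circ=\sum_jZ_j$, and its mean is $\mathbf w-r$.

**• Step 2: Expansion of $F$.**

Let $D(\boldsymbol\nu)\triangleq\frac1m\sum_jD_{g_j(r)}(\nu^{(j)})$. Expanding the square around $r$ and using (11) gives
$$F(\boldsymbol\nu)=F_0+\frac1{2N}\|\mathbf w-r-\mathcal X\boldsymbol\nu\|^2+D(\boldsymbol\nu),\tag{14}$$
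where $F_0$ does not depend on $\boldsymbol\nu$.

The mean of the entries of $g_j(r)$ is a centered Gaussian variable with variance at most $4\zeta\sigma^2/N$. With probability at least $1-2d^{1-c_1/128}$, these means are all at most $\lambda/4$ in absolute value.

Let $\mathcal K\triangleq\{\mathbf u:u^{(j)}\in K\text{ for all }j\}$. By Lemma 1, $D(\mathbf u^\circ)=0$, and every $\boldsymbol\nu$ splits as $1\otimes\Delta+\mathbf u$ with $\mathbf u\in\mathcal K$ and
$$\|\Delta\|_1\le\frac{\|\boldsymbol\nu\|_1}m,\qquad D(\boldsymbol\nu)\ge D(\mathbf u)+\frac\lambda4\|\Delta\|_1,\qquad D(\mathbf u)\ge\frac{\|\mathbf u-\mathbf u^\circ\|_V^2}{2m\gamma}.\tag{15}$$

Apply Lemma 8 with $M=Q^++\ell11^\top$, which satisfies $M\succeq B$ and $M_{ii}\le2\ell$. For all $v$,
$$\frac\gamma m\sum_j\|g_j(v)\|_B^2\le\frac\gamma m\sum_j\|g_j(v)\|_M^2\lesssim\frac{\chi\|v\|^2}N .\tag{16}$$
Take $v=\mathcal X\boldsymbol\nu$ in (11) and use Cauchy–Schwarz. For all $\boldsymbol\nu$, this gives
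$$\frac{\|\mathcal X\boldsymbol\nu\|^2}N\lesssim\frac\chi{m\gamma}\sum_j\|\nu^{(j)}\|_{M^{-1}}^2=\frac\chi{m\gamma}\|\boldsymbol\nu\|_V^2+\frac{\Lambda d}N\|\nu_{\rm av}\|^2 .\tag{17}$$

By Lemma 1(b) and (16), $\frac1{m\gamma}\sum_j\|\phi_j\|_{B^{-1}}^2\lesssim\chi\sigma^2$. Combine this with (13), (15) and $B^{-1}\succeq qI$. For every $\mathbf u\in\mathcal K\cup\{\mathbf u^\circ\}$,
$$\frac1{m\gamma}\sum_j\|u^{(j)}\|_{B^{-1}}^2\lesssim D(\mathbf u)+\chi\sigma^2,\qquad\frac{\|\mathbf u\|^2}m\lesssim\frac\gamma qD(\mathbf u)+\varepsilon_{\rm net}^2 .\tag{18}$$

**• Step 3: The point $\mathbf u^\circ$ nearly minimizes $F$.**

Let $Z\triangleq\sum_j(Z_j-\mathbb EZ_j)$. We show that, with probability at least $1-1/d$,
$$\|\mathbf w-r-\mathcal X\mathbf u^\circ\|^2=\|Z\|^2\lesssim N\xi .\tag{19}$$

*(i) Linear functionals.* For fixed $z\in\mathbb R^N$, we have $\langle z,Z_j\rangle=n\langle g_j(z),\phi_j\rangle$. Lemma 1(b) and (12) give
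$$\|\langle z,Z_j\rangle\|_{\psi_1}\lesssim b\,\Sigma_{jj}\|z\|,\qquad b\triangleq\frac{\gamma\ell\sigma\sqrt N}n,\qquad\Lambda b=\frac{\chi\sigma\sqrt N}d .$$
Consider the seminorm $\omega(z)\triangleq\big(\Lambda\sum_j\|\langle z,Z_j\rangle\|_{L_4}^2/\Sigma_{jj}\big)^{1/2}$. It satisfies $\omega(z)\lesssim\Lambda b\sqrt d\,\|z\|\le\sigma\|z\|$.

*(ii) Norms.* We have $\|Z_j\|^2\le\Sigma_{jj}\,\lambda_{\max}(\sum_iA_i)\,\|\phi_j\|_{B^{-1}}^2$, where
$$A_i\triangleq\frac{\|X_ie_j\|^2}{\Sigma_{jj}}\,B^{1/2}e_ie_i^\top B^{1/2}.$$
For independent symmetric matrices and $t>0$, Tropp (2012, Proposition 3.1 and Lemma 3.4) gives
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iA_i\Big)\ge x\Big)\le e^{-tx}\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{tA_i}\Big).$$
The scalar factors in the $A_i$ are independent chi-squared variables with $n$ degrees of freedom, and $B_{ii}\le2\ell$. For $t=1/(8\ell)$ we therefore have $\log\mathbb Ee^{tA_i}\preceq2nt\,B^{1/2}e_ie_i^\top B^{1/2}$. Hence $\lambda_{\max}(\sum_iA_i)$ exceeds $2n/q+x$ with probability at most $me^{-x/(8\ell)}$. By Cauchy–Schwarz, Lemma 1(b), (12) and $m\le d$,
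$$(\mathbb E\|Z_j\|^4)^{1/2}\lesssim\Sigma_{jj}^2\Big(\frac nq+\ell\log d\Big)\frac{\gamma^2\ell\sigma^2N}{n^2}.$$

*(iii) Conclusion.* Let $z\sim\mathcal N(0,I_N)$ be independent of $\mathbf X$, and let $p=\log d\le N$. Jensen's inequality and (ii) give
$$\mathbb E\,\omega(z)^2\le\Lambda\sum_j\frac{(3\,\mathbb E\|Z_j\|^4)^{1/2}}{\Sigma_{jj}}\lesssim N\Lambda\varepsilon_{\rm net}^2+\frac{\chi^2\sigma^2N\log d}d\le N\xi .$$
By (i) and Gaussian concentration, $\|\omega(z)\|_{L_p}\lesssim\sqrt{N\xi}+\sigma\sqrt p\lesssim\sqrt{N\xi}$. Apply Lemma 7 conditionally on $z$:
$$\sqrt p\,\big\|\,\|Z\|\,\big\|_{L_p}\asymp\|\langle z,Z\rangle\|_{L_p}\lesssim\sqrt p\,\|\omega(z)\|_{L_p}+p\Lambda b\sqrt N\lesssim\sqrt{pN\xi}.$$
The last step uses $\Lambda b\sqrt N\le\sigma$. Markov's inequality now proves (19).

**• Step 4: The design along dispersed directions.**

If $n=1$, let $U=I_N$. If $n\ge2$, let the columns of $U$ be orthonormal bases of the spaces $w_i^\perp\subset\mathbb R^n$, $i\in\mathcal I$, each placed in its block of $\mathbb R^N$. In both cases $U$ is deterministic and has at least $N/8$ orthonormal columns. We claim that, outside a further event of probability $e^{-N}$,
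$$\frac1N\|U^\top(\mathbf w-r-\mathcal X\mathbf u)\|_1\lesssim\sqrt{D(\mathbf u)+\xi}\qquad\text{for all }\mathbf u\in\mathcal K .\tag{20}$$

*Case $n=1$.* Here $\ell q=1$, so (6) gives $\frac dN\Lambda\varepsilon_{\rm net}^2\le\sigma^2/N\le\xi$. By (15), (17), (18) and (6),
$$\frac{\|\mathcal X(\mathbf u-\mathbf u^\circ)\|^2}N\lesssim\chi D(\mathbf u)+\frac{\Lambda d}N\Big(\frac\gamma qD(\mathbf u)+\varepsilon_{\rm net}^2\Big)\lesssim D(\mathbf u)+\xi .$$
Together with (19), this proves (20).

*Case $n\ge2$.* Now $U^\top(\mathbf w-r)=0$. Fix $\tau\in\{2^{-k}\sigma:0\le k<N\}$ and a sign vector $\varsigma$, and put $v=\tau U\varsigma$. Then $v_i\perp r_i$, $\|v_i\|^2\le n\tau^2$, and $v_i=0$ for $i\notin\mathcal I$.

Let $v_i''$ be the projection of $v_i$ onto the span of $r_i+v_i$, and let $v'=v-v''$. For $i\in\mathcal I$, the coefficient of this projection is $\|v_i\|^2/\|r_i+v_i\|^2\lesssim\tau^2/\sigma^2$. Since $\|r+v\|\le3\sigma\sqrt N$, we get $\|v''\|\lesssim\tau^2\sqrt N/\sigma$.

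Let $\varphi_j$ be the element of least norm in $\partial h(g_j(r+v))$. By convexity,
$$h(g_j(r+v))-h(g_j(r))\le\langle g_j(v''),\varphi_j\rangle+\langle g_j(v'),\varphi_j\rangle .$$
For the first term, Lemma 1(b) and (16) give
$$\frac1m\sum_j\langle g_j(v''),\varphi_j\rangle\lesssim\frac{\chi\|v''\|\,\|r+v\|}N\lesssim\tau^2 .$$

For the second term, note that $v_i'\perp r_i+v_i$ in every block. So $g_j(v')$ is independent of $\varphi_j$. Its entries are independent centered Gaussians with variance at most $\Sigma_{jj}\tau^2/n$. Therefore $Y_j\triangleq\langle g_j(v'),\varphi_j\rangle$ is centered, and by Lemma 1(b) and (12),
$$\|Y_j\|_{\psi_1}\lesssim\tau\sqrt{\Sigma_{jj}/n}\;\big\|\,\|\varphi_j\|\,\big\|_{\psi_2}\lesssim\Sigma_{jj}\,\frac{\tau\gamma\sigma}n\sqrt{\frac{m\ell}q}.$$
Lemma 7 with $p=3N$ gives $\frac1m\sum_jY_j\lesssim\tau\sqrt\Lambda\,\varepsilon_{\rm net}\le\tau\sqrt\xi$. There are at most $N2^N$ pairs $(\tau,\varsigma)$, so this holds for all of them with probability at least $1-e^{-N}$.

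For $\mathbf u\in\mathcal K$, the definition of $h$ gives $\langle g_j(r+v),u^{(j)}\rangle\le\psi(u^{(j)})+h(g_j(r+v))$. By (11),
$$\frac1N\langle v,\mathcal X\mathbf u\rangle\le D(\mathbf u)+\frac1m\sum_j\big[h(g_j(r+v))-h(g_j(r))\big].$$
Maximizing over $\varsigma$ yields
$$\frac1N\|U^\top\mathcal X\mathbf u\|_1\le\frac{D(\mathbf u)}\tau+C\tau+C\sqrt\xi .$$
If $D(\mathbf u)+\xi\le\sigma^2$, choose $\tau\asymp\sqrt{D(\mathbf u)+\xi}$. The grid contains such a value because $\xi\ge\sigma^2/N$. Otherwise, (17), (18) and $M^{-1}\preceq B^{-1}$ give $\|\mathcal X\mathbf u\|^2/N\lesssim D(\mathbf u)+\sigma^2\lesssim D(\mathbf u)+\xi$. In both cases (20) follows.

**• Step 5: From pure noise to a sparse signal.**

The matrix $U^\top\mathbf X$ has at least $N/8$ i.i.d. $\mathcal N(0,\Sigma)$ rows. Intersect the preceding events with that of Lemma 9 for this matrix. Since $N\ge c_1\log d$, the total failure probability is at most $2/d$. None of these events involves $\theta^*$ or $\lambda'$.

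Let $\boldsymbol\nu=\boldsymbol\theta-1\otimes\theta^*$ and $F'(\boldsymbol\nu)\triangleq F(\boldsymbol\nu)+(\lambda'-\lambda)\|\boldsymbol\nu\|_1/m$. The triangle inequality on $\mathcal S$ gives
$$F'(\boldsymbol\nu)-2\lambda'\sqrt s\operatorname{err}(\boldsymbol\theta)\le G_{\lambda'}(\boldsymbol\theta)-\lambda'\|\theta^*\|_1\le F'(\boldsymbol\nu).$$
Moreover, $\min F'\le F(\mathbf u^\circ)+\sigma^2\mathbb 1\{\lambda'>\lambda\}$. To see this, evaluate $F'$ at $\mathbf u^\circ$ if $\lambda'=\lambda$, and at $\mathbf 0$ otherwise.

Put $\Gamma\triangleq\eta+\lambda'\sqrt s\operatorname{err}(\boldsymbol\theta)$ and split $\boldsymbol\nu=1\otimes\Delta+\mathbf u$. Then (14), (15) and (19) give
$$\frac1N\|\mathbf w-r-\mathcal X\boldsymbol\nu\|^2+D(\mathbf u)+\lambda'\|\Delta\|_1\lesssim\Gamma .$$
Since $\mathbf X\Delta=(\mathbf w-r-\mathcal X\mathbf u)-(\mathbf w-r-\mathcal X\boldsymbol\nu)$, (20) yields $\|U^\top\mathbf X\Delta\|_1/N\lesssim\sqrt\Gamma$. By Lemma 9,
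$$\mu\|\Delta\|^2\lesssim\Gamma+\frac{\zeta\log d}{N\lambda'^2}\Gamma^2 .$$
By (18) and (6), we also have $\mu\|\mathbf u\|^2/m\lesssim\Gamma$. Consequently,
$$\mu\operatorname{err}(\boldsymbol\theta)^2\lesssim\eta+\lambda'\sqrt s\operatorname{err}(\boldsymbol\theta)+\frac{\zeta\log d}{N\lambda'^2}\eta^2+\frac{\zeta s\log d}N\operatorname{err}(\boldsymbol\theta)^2 .$$
For large $c_1$, the last term is absorbed on the left. Young's inequality applied to the second term gives (7). $\square$

## D. Proof of Theorem 3

We have $\mu\varepsilon_{\rm stat}^2=\lambda^2s/\mu+\Lambda\varepsilon_{\rm net}^2$. By Assumption 3, (6) and $\zeta\ge\mu$,
$$\xi\le\mu\varepsilon_{\rm stat}^2,\qquad\frac{\zeta\log d}{N\lambda^2}\,\mu\varepsilon_{\rm stat}^2\le\frac2{c_1}.\tag{21}$$
Apply (7) with $\lambda'=\lambda$ and $\eta=\xi$ to obtain (8).

Under (9), the first term of $d_{\rm eff}$ gives $\chi\le1/c_1$. The second gives $\Lambda\varepsilon_{\rm net}^2\le\sigma^2s\log d/N\le\lambda^2s/\mu$. $\square$

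## E. Proof of Theorem 4

Work on the event of Proposition 2. Put $c_*=1/(32C_0)$, take $c_1\ge2/c_*$, and set $a_k^2\triangleq\max\{R_k^2,\varepsilon_{\rm stat}^2/c_*\}$.

**• Step 1: If $G_{\lambda_k}(\boldsymbol\theta)-\min G_{\lambda_k}\le c_*\mu a_k^2$, then $\operatorname{err}(\boldsymbol\theta)\le a_k/2$.**

If $\lambda_k>\lambda$, then $\sigma^2\le\mu R_k^2/c_1$. With (21), this gives $\eta\le3c_*\mu a_k^2$. The definition of $\lambda_k$, Assumption 3 and (21) also give
$$\frac{\lambda_k^2s}\mu\le c_*\mu a_k^2,\qquad\frac{\zeta\log d}{N\lambda_k^2}\,\mu a_k^2\le1 .$$
So the right side of (7) is at most $7C_0c_*\mu a_k^2\le\mu a_k^2/4$.

**• Step 2: Induction over the stages.**

Suppose that $\operatorname{err}(\boldsymbol\theta^{[k]})\le a_k$, which holds for $k=0$. By Step 1, the distance $\delta$ from $\boldsymbol\theta^{[k]}$ to a minimizer of $G_{\lambda_k}$ is at most $\frac32\sqrt m\,a_k$.

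The smooth part of $mG_{\lambda_k}$ has a $(1/\beta)$-Lipschitz gradient. After $T$ steps, the optimality gap of $mG_{\lambda_k}$ is at most $\delta^2/(2\beta T)$ for (10), and at most $2\delta^2/(\beta T^2)$ for FISTA (Beck and Teboulle, 2009, Theorems 3.1 and 4.4). With $c_2\ge2/c_*$, both bounds are at most $mc_*\mu a_k^2$. Step 1 then gives $\operatorname{err}(\boldsymbol\theta^{[k+1]})\le a_k/2\le a_{k+1}$.

**• Step 3: Stepsize.**

By Lemma 8 with $M=I$ and (5), with probability at least $1-e^{-N}$,
$$L_{\max}\lesssim\frac{\Lambda d}n=\frac\chi{\gamma\ell}\le\frac{2\|Q\|}\gamma .$$
Hence $1/\beta\lesssim\|Q\|/\gamma$, which gives the round counts. $\square$

## F. Proof of Theorem 5

Fix a set $\mathcal S$ of size $s$. Apply Lemma 8 with $M=I$ to the columns in $J$, for $J=[d]$ and $J=\mathcal S^c$. For large $c_3$, with probability at least $0.99$,
$$\frac d4\|v\|^2\le n^2\sum_{j\in J}\|g_j(v)\|^2\le2d\|v\|^2\quad\text{for all }v,\qquad\|\mathbf w\|\ge\frac{\sigma\sqrt N}2 .$$
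In particular, $d/(4n)\le L_{\max}\le2d/n$. When $\|\theta^*\|\le\sigma$, we also include the event $\|\mathbf y\|\le2\sigma\sqrt N$, so that $G_\lambda(\mathbf 0)\le2\sigma^2$.

Let $\tilde{\boldsymbol\theta}$ minimize $G_\lambda$ among vectors supported on the coordinates in $J$. Write $\tilde r=\mathbf y-\mathcal X\tilde{\boldsymbol\theta}$ and $\tilde\sigma=\|\tilde r\|/\sqrt N$. For $j\in J$, optimality gives $g_j(\tilde r)\in\partial\psi(\tilde\theta^{(j)})$, so $\|g_j(\tilde r)-Q\tilde\theta^{(j)}/\gamma\|_\infty\le\lambda$. The triangle inequality yields
$$\tilde\sigma\le2\lambda\sqrt n+\frac2\gamma\sqrt{\frac nd}\,\frac{\|V\tilde{\boldsymbol\theta}\|}{\sqrt m}.\tag{22}$$

**• Part (a).** Take $J=[d]$, $\tilde{\boldsymbol\theta}=\hat{\boldsymbol\theta}$ and $E=\operatorname{err}(\hat{\boldsymbol\theta})$. Then $\|V\hat{\boldsymbol\theta}\|\le\sqrt m\,\|Q\|E$ and $\tilde\sigma\ge\sigma/2-\sqrt{2d/n}\,E$. By (22),
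$$\frac\sigma4\le\sqrt{\frac dn}\Big(\sqrt2+\frac2{\chi_0}\Big)E,$$
which is the claim.

**• Part (b).** Let $\theta^*$ equal $\vartheta$ on $\mathcal S$ and zero elsewhere, with
$$\vartheta\triangleq\frac1{56}\min\Big\{\lambda\sqrt{1+\chi_0},\ \frac\sigma{\sqrt{n+s+\log m}}\Big\}.$$
Take $J=\mathcal S^c$. The residual $\tilde r$ is unique, and it depends only on $\mathbf y$ and the columns outside $\mathcal S$.

*(i) The residual is small.* From $G_\lambda(\tilde{\boldsymbol\theta})\le2\sigma^2$ we get $\tilde\sigma\le2\sigma$ and $\|V\tilde{\boldsymbol\theta}\|^2/m\le4\gamma\|Q\|\sigma^2$. Hence (22) gives
$$\tilde\sigma\le2\lambda\sqrt n+\sigma\min\Big\{2,\frac4{\sqrt{\chi_0}}\Big\}\le2\lambda\sqrt n+\frac{5\sigma}{\sqrt{1+\chi_0}}.\tag{23}$$
In particular, $\vartheta\tilde\sigma\le\lambda\sigma/8$.

*(ii) It is weakly correlated with the signal columns.* For $j\in\mathcal S$, Gaussian conditioning gives
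$$\mathbf Xe_j=\frac{\vartheta}{\sigma^2+s\vartheta^2}\,\mathbf y+z_j .$$
Here $z_j$ is independent of $(\mathbf y,\tilde r)$ and has i.i.d. centered Gaussian entries of variance at most one.

Write $g_j=g_j(\tilde r)$. The first term contributes at most $2\vartheta\tilde\sigma/\sigma\le\lambda/4$ to $|\bar g_j|$. The second contributes a conditionally Gaussian variable with variance at most $4\sigma^2/N$. So, with probability at least $0.99$, $|\bar g_j|\le\lambda/2$ for all $j\in\mathcal S$.

Let $P^2\triangleq\frac1m\sum_{j\in\mathcal S}\|g_j\|^2$. The same decomposition gives
$$P^2\le\frac{2s\tilde\sigma^2}n\cdot\frac{\vartheta^2\max_i\|y_i\|^2}{\sigma^4}+2P_1^2,$$
where $P_1^2$ has conditional mean at most $s\tilde\sigma^2/n$. With probability at least $0.99$, $\max_i\|y_i\|^2\lesssim\sigma^2(n+\log m)$. By Markov's inequality and (23), with overall probability at least $3/4$,
$$P\lesssim\tilde\sigma\sqrt{s/n}\lesssim\lambda\sqrt s+\sigma\sqrt{\frac s{n\chi_0}}.$$

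*(iii) The estimator misses the signal.* Convexity of the loss and the optimality conditions on $\mathcal S^c$ give
$$0\ge G_\lambda(\hat{\boldsymbol\theta})-G_\lambda(\tilde{\boldsymbol\theta})\ge\frac1m\sum_{j\in\mathcal S}\big[\psi(\hat\theta^{(j)})-\langle g_j,\hat\theta^{(j)}\rangle\big].$$
Put $E=\operatorname{err}(\hat{\boldsymbol\theta})$ and $x\triangleq\big(\frac1m\sum_{j\in\mathcal S}\|\hat\theta^{(j)}_\perp\|^2\big)^{1/2}\le E$. Split each $\hat\theta^{(j)}$ into its mean and its disagreement, and use (ii):
$$\frac\lambda2\|(\hat\theta_{\rm av})_{\mathcal S}\|_1\le Px-\frac{qx^2}{2\gamma}\le C\lambda\sqrt s\,E+C\frac{\gamma s\sigma^2}{qn\chi_0}.$$
The last term equals $C\|Q\|s\sigma^2/(qd)\le Cs\sigma^2/(c_3N)$. Since $\lambda\vartheta\gtrsim\sigma^2/N$, it is at most $s\lambda\vartheta/4$ for large $c_3$. On the other hand, $\|(\hat\theta_{\rm av})_{\mathcal S}\|_1\ge s\vartheta-\sqrt s\,E$. Hence $E\gtrsim\vartheta\sqrt s$.

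**• Part (c).** With stepsize $\beta$, each step decreases $G_\lambda$ by at least $\|\boldsymbol\theta^{t+1}-\boldsymbol\theta^t\|^2/(2\beta m)$. Since $G_\lambda\ge0$, Cauchy–Schwarz gives
$$\|\boldsymbol\theta^t\|^2/m\le2\beta t\,G_\lambda(\mathbf 0)\le4\beta t\sigma^2 .$$
Thus $\operatorname{err}(\boldsymbol\theta^t)\ge\sigma/2$ for $t\le1/(16\beta)$. Finally, $1/\beta\ge d/(4n)+\|Q\|/\gamma$. $\square$

## G. Proof of Corollary 6

An event of probability at least $1/2$ intersects every event of probability at least $3/4$. So each applicable lower bound in Theorem 5(a)–(b) is at most $A\sigma^2s\log d/N$.

Suppose that $\lambda^2\ge c_1\sigma^2\log d/N$. For large $c_4$, the minimum in Theorem 5(b) must be attained by its first entry. Therefore $\lambda^2(1+\chi_0)\lesssim A\sigma^2\log d/N$, and $1+\chi_0\lesssim A$.

It follows that every $A$-optimal pair satisfies $\lambda^2\lesssim A\sigma^2\log d/N\le\sigma^2/(c_4n)$. So Theorem 5(a) applies, and it gives $\min\{\chi_0,1\}\lesssim\sqrt{Ads\log d/(nN)}$. Consequently,
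$$\frac dn+\frac{\|Q\|}\gamma=\frac dn\Big(1+\frac1{\chi_0}\Big)\gtrsim\frac dn+\sqrt{\frac{md}{As\log d}}\ge A^{-1/2}d_0 .$$
Theorem 5(c) now gives (i). The left side equals $(1+\chi_0)\|Q\|/\gamma$, which gives (ii). $\square$

## References

- A. Agarwal, S. Negahban, and M. J. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Annals of Statistics*, 40, 2012.
- P. L. Bartlett, A. Montanari, and A. Rakhlin. Deep learning: a statistical viewpoint. *Acta Numerica*, 30, 2021.
- M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Transactions on Information Theory*, 58, 2012.
- A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2, 2009.
- P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37, 2009.
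- W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280, 2015.
- Y. Ji, G. Scutari, Y. Sun, and H. Honnappa. Distributed sparse regression via penalization. *Journal of Machine Learning Research*, 24, 2023a. arXiv:2111.06530.
- Y. Ji, G. Scutari, Y. Sun, and H. Honnappa. Distributed (ATC) gradient descent for high dimension sparse regression. *IEEE Transactions on Information Theory*, 69, 2023b.
- H. Li, C. Fang, W. Yin, and Z. Lin. Decentralized accelerated gradient methods with increasing penalty parameters. *IEEE Transactions on Signal Processing*, 68, 2020.
- M. Maros and G. Scutari. Acceleration in distributed sparse regression. *Advances in Neural Information Processing Systems*, 35, 2022.
- M. Maros, G. Scutari, Y. Sun, and G. Cheng. Decentralized sparse linear regression via gradient-tracking. *Journal of Machine Learning Research*, 26, 2025.
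- G. Raskutti, M. J. Wainwright, and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 11, 2010.
- G. Raskutti, M. J. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57, 2011.
- R. T. Rockafellar and R. J.-B. Wets. On the interchange of subdifferentiation and conditional expectation for convex functionals. *Stochastics*, 7, 1982.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- L. Xiao and T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM Journal on Optimization*, 23, 2013.
- K. Yuan, Q. Ling, and W. Yin. On the convergence of decentralized gradient descent. *SIAM Journal on Optimization*, 26, 2016.
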